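# Which Function Approximators Make Two-Timescale Q-Learning Converge in Zero-Sum Games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-timescale $Q$-learning computes its policies from a running average of the parameters of a $q$-function approximator. It is defined for any differentiable approximator and is known to converge for linear ones. We determine which smooth invertible approximators make the averaging convergent when each player has at least three actions. The slow-timescale dynamics converge in all zero-sum matrix games and at all temperatures if and only if both approximators are affine up to an action-independent term. Every other pair has a periodic orbit in some game, although there is no approximation error and the equilibrium is locally stable.

At a single common temperature, among approximators with an output bias, exactly one more convergent pair of learning rules appears: the classical smoothed best-response dynamics. When the two surviving rules play against each other, the Nash gap of the payoff-based algorithms can stay arbitrarily close to its largest possible value. The characterizations come from tuning the game to a resonance, which turns the absence of periodic orbits into differential equations for the approximator.

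## 1 Introduction

Independent learning in zero-sum games often owes its stability to averaging. In the smoothed best-response dynamics, a player averages its past best responses [3, 5]. In individual $Q$-learning, it averages its past payoffs [4]. Under function approximation, the natural object to average is the parameter vector. This is the idea behind the two-timescale $Q$-learning of Chen, Zhang, Mazumdar, Ozdaglar, and Wierman [1]. A fast iterate is fitted to the current payoffs, and the policy is computed from a slow average of that iterate.

The algorithm in [1] is stated for general approximators and analyzed for linear ones. Such a restriction is usually made because nonlinear fitting is hard. Here there is a second issue: averaging is not invariant under a change of parameters. Two approximators that represent the same functions, and are both fitted perfectly, generate different dynamics. We therefore ask:

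<p align="center"><i>For which function approximators does parameter averaging converge in all zero-sum games?</i></p>

We answer this question for smooth invertible approximators. For these, the fitting problem has neither approximation error nor spurious critical points, so any failure is due to the averaging.

### 1.1 Main Contributions

**Linearity Is Necessary.** Theorem 1 shows that if either approximator is nonlinear, however slightly, then some game and some pair of temperatures produce a periodic orbit. Hence the Lyapunov analysis of [1] cannot be extended to any nonlinear approximator in this class.

**Exactly Two Ways to Average.** Theorem 2 fixes one common temperature and covers all smooth invertible parametrizations of the policy. Convergence in all games holds exactly when both players average logits or both average probabilities. These are the two dynamics linked by the change of variable in [1].

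**The Cost of a Mismatch.** Theorem 3 considers the stochastic algorithms with their standard initializations. In a game with payoffs in $[0,1]$ and value at most $\epsilon$, two-timescale $Q$-learning earns at least $1-\epsilon$ per round against smoothed best-response learning.

### 1.2 Related Work

**Convergent Dynamics.** The sufficiency parts of Theorems 1 and 2 are known. They follow from Hofbauer and Hopkins [5] for probability averaging, and from Leslie and Collins [4] and Leonardos, Piliouras, and Spendlove [6] for payoff averaging. Finite-sample guarantees for particular algorithms appear in [1, 2, 7, 8]. Our contribution is the converse.

**Heterogeneous Learning.** Arslantas et al. [9] prove convergence for mixtures of fictitious play, smoothed fictitious play, and individual $Q$-learning, with player-dependent temperatures and stepsizes. All of these rules average payoff vectors linearly. Passivity gives further sufficient conditions, with different notions suited to best-response rules and to score-based rules [10, 11, 12].

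**Nonlinear Approximation.** Tsitsiklis and Van Roy [13] give a nonlinear approximator for which TD-learning diverges. Their example uses bootstrapping and a restricted function class, and neither is present here. We know of no earlier classification of the approximators for which a learning rule converges in games.

**Techniques.** We use the standard Lyapunov–Schmidt method [14]. Logits and probabilities are the affine coordinates of the exponential and mixture connections of information geometry. The tensor $C$ and the curvature identity (13) below come from that theory [15].

**Outline.** Sections 2 and 3 describe the model and the dynamics. Section 4 states the results, Section 5 develops the construction of periodic orbits, and Section 6 concludes. The appendices complete the proofs.

## 2 Problem Formulation

The inner loop of the algorithm in [1] solves a matrix game at each state, so we study matrix games. They are also the stochastic games with one state and discount factor zero, so our counterexamples are counterexamples for stochastic games.

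Player $i\in\{1,2\}$ has $n_i\ge3$ actions and a payoff matrix $X_i\in\mathbb R^{n_i\times n_{-i}}$, where $X_2=-X_1^\top$. The Nash gap is
$$\mathrm{NG}(\pi^1,\pi^2)=\sum_{i=1,2}\max_a\,(X_i\pi^{-i})(a).$$
Let $\sigma_\tau(x)(a)\propto\exp(x(a)/\tau)$ be the softmax. For any temperatures $\tau_1,\tau_2>0$, there is a unique *Nash distribution* $\pi_*$, which satisfies $\pi_*^i=\sigma_{\tau_i}(X_i\pi_*^{-i})$.

**Notation.** We write $\sigma=\sigma_1$, and $\mathbf 1$ and $\mathbf e_j$ for the all-ones and coordinate vectors. "Modulo $\mathbf 1$" means up to a multiple of $\mathbf 1$. The imaginary unit is $\mathrm i$, and "c.c." denotes the complex conjugate of the preceding term. Smooth means $C^\infty$, and periodic orbits are nonconstant.

## 3 The Learning Dynamics

**Function Approximation.** An *approximator* is a smooth diffeomorphism $\psi$ from an open convex set $\Theta\subseteq\mathbb R^n$ onto $\mathbb R^n$. It sends a parameter to a $q$-function. We write $G=\psi^{-1}$ and use three terms.

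- $\psi$ is *linear* if all differences $\psi_a-\psi_b$ are affine functions.
- $\psi$ has an *output bias* if $\Theta=\Theta_0\times\mathbb R$ and $\psi(\vartheta,c)=\psi(\vartheta,0)+c\mathbf 1$. Every diffeomorphism $\vartheta\mapsto\pi_\vartheta$ from an open convex set onto the interior of the simplex is induced by such an approximator, namely $\tau\log\pi_\vartheta+c\mathbf 1$.
- $\psi$ is *direct* at temperature $\tau$ if $\sigma_\tau\circ\psi$ is affine.

**Two-Timescale $Q$-Learning.** In a matrix game, and without its projection step, the algorithm of [1] reads
$$
\begin{aligned}
\theta^i_{k+1}&=\theta^i_k+\beta_k(w^i_k-\theta^i_k),\qquad A_k^i\sim\pi^i_{k+1}=\sigma_{\tau_i}(\psi^i(\theta^i_{k+1})),\\
w^i_{k+1}&=w^i_k+\alpha_k\nabla\psi^i_{A_k^i}(w^i_k)\big(X_i(A_k^i,A_k^{-i})-\psi^i_{A_k^i}(w^i_k)\big).
\end{aligned}\tag{1}
$$
For frozen policies, the second line is stochastic gradient descent on a loss whose only critical point is $G^i(X_i\pi^{-i})$. Substituting this point for $w^i$ gives the *slow dynamics*
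$$\dot\theta^i=G^i(X_i\pi^{-i})-\theta^i,\qquad \pi^i=\sigma_{\tau_i}(\psi^i(\theta^i)).\tag{2}$$
By convexity, every solution stays in a compact subset of $\Theta^1\times\Theta^2$. The unique rest point corresponds to $\pi_*$.

## 4 Characterization of the Convergent Approximators

**Theorem 1.** *For approximators $\psi^1,\psi^2$, the following are equivalent.*

1. *For every zero-sum game and all $\tau_1,\tau_2>0$, all solutions of (2) converge.*
2. *For every zero-sum game and all $\tau_1,\tau_2>0$, (2) has no periodic orbit.*
3. *Both approximators are linear.*

For example, $\psi_a(\theta)=\theta_a+c\tanh\theta_a$ fails for every $c>0$. Linearization cannot detect this. In the coordinates $\psi^i(\theta^i)$, the Jacobian of (2) at the rest point does not depend on the approximators. It is $-I$ plus the product of a skew-symmetric and a positive semidefinite matrix, so all its eigenvalues have real part $-1$.

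The proof of Theorem 1 uses unequal temperatures. The next result removes that freedom.

**Theorem 2.** *Fix $\tau_1=\tau_2=\tau$, and let $\psi^1,\psi^2$ have output biases. If both are linear, or both are direct at $\tau$, then all solutions of (2) converge in every zero-sum game. In every other case, (2) has a periodic orbit in some zero-sum game.*

Thus self-play with a hierarchical softmax or a stick-breaking parametrization can cycle. Moreover, no approximator is direct at two temperatures, since a normalized power map other than the identity is not affine. Convergence at two common temperatures therefore already forces linearity.

Some condition on the number of actions is needed. If $n_1=n_2=2$, the dynamics of $(\vartheta^1,\vartheta^2)$ are planar with divergence $-2$ and have no periodic orbit.

The periodic orbits above rule out global convergence, but we do not claim that they attract. For the two surviving rules we prove a robust failure. Let player 1 run (1) with $\psi^1$ the identity and $\theta^1_0=w^1_0=0$. Let player 2 run the smoothed best-response algorithm of [3] and [2, Algorithm 1]. It uses the same tabular update of $w^2$ from $w_0^2=0$, starts from the uniform policy, and sets
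$$\pi^2_{k+1}=\pi^2_k+\kappa\beta_k(\sigma_\tau(w_k^2)-\pi_k^2).$$
Both players use the temperature $\tau$.

**Theorem 3.** *For every $\epsilon\in(0,1/2)$ and $\kappa>0$, there are a game $X_1$ with entries in $[0,1]$ and value at most $\epsilon$, and numbers $\tau_0,t_*>0$, with the following property. For each $\tau\le\tau_0$ there is $c>0$ such that, if $\alpha_k\le c$ is nonincreasing and $0<\beta_k\le c\alpha_k$, then for every $K\le\infty$, with probability at least $1-c^{-1}\sum_{k\le K}\exp(-c/\alpha_k)$,*
$$(\pi_k^1)^\top X_1\pi_k^2\ge1-\epsilon\quad\text{and}\quad \mathrm{NG}(\pi^1_k,\pi^2_k)\ge1-2\epsilon$$
*for all $k\le K$ with $\sum_{j<k}\beta_j\ge t_*$.*

With $\alpha_k=1/(k+h)$, $\beta_k=c\alpha_k$, and $h$ large, the failure is permanent with probability close to one. With constant stepsizes, it lasts for exponentially many rounds in $1/\alpha$.

## 5 Construction of the Periodic Orbits

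We drive each player with a small periodic payoff, and then choose a game in which each player's response produces the other's payoff. After rescaling payoffs, approximators, and temperatures, we may assume $\tau_1=1$.

### 5.1 The Response of One Player

Consider a player with temperature $1$. Fix $u\in\mathbb R^n$ and regard vectors as random variables under $p=\sigma(u)$. Let $\langle x,y\rangle$ be their covariance, and let $C(x,y,w)=\langle x,C_yw\rangle$ be their third joint central moment. The latter is the derivative of $\langle x,y\rangle$ with respect to $u$ in the direction $w$. Define
$$T=DG(u)^{-1}D^2G(u),\qquad U=DG(u)^{-1}D^3G(u).$$
An affine change of parameters does not affect (2), so we may take $G(u)=0$ and $DG(u)=I$. Then
$$x^\top\big(\sigma(\psi(\xi))-p\big)=\big\langle x,\ \xi+\tfrac12\big(C_\xi\xi-T(\xi,\xi)\big)\big\rangle+O(|\xi|^3).\tag{3}$$
Thus, modulo $\mathbf 1$, linearity means that $T=0$ at every $u$, and directness means that $T(x,y)=C_xy$ at every $u$.

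A *frame* at $u$ is a matrix $J=(e,f)$ whose columns are orthonormal and have mean zero under $p$. We identify $a\in\mathbb R^2$ with $Ja$ and write $J^*x=(\langle e,x\rangle,\langle f,x\rangle)$. Multilinear maps are extended to complex arguments multilinearly. Put
$$\lambda_J=\langle e,T(e,f)\rangle,\qquad\mu_J=\langle f,T(e,e)\rangle.$$

**Lemma 1.** *If a symmetric bilinear map $T$ has $\lambda_J=\mu_J=0$ for all frames at $u$, then $T(x,y)=0$ modulo $\mathbf 1$ for all mean-zero $x,y$.*

*Proof.* Modulo $\mathbf 1$, the quadratic map $T(x,x)$ is everywhere parallel to $x$. It therefore equals $\ell(x)x$ for a linear form $\ell$, and $\lambda_J=\ell(f)/2$. ∎

Let $\mathcal C$ be the Banach space of continuous $2\pi$-periodic functions $a(s)\in\mathbb R^2$ with zero average. Write $\operatorname{av}$ for the average, $\Pi=1-\operatorname{av}$, and $\partial=d/ds$. Given a periodic payoff $v(s)$ and $\eta\ne0$, put $g=G(v)$ and
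$$\xi=\operatorname{av}g+\eta(\partial+\eta)^{-1}\Pi g.\tag{4}$$
Then $\theta(t)=\xi(t/\eta)$ is the periodic solution of $\dot\theta=G(v(t/\eta))-\theta$. This holds for either sign of $\eta$. For $v=u+rJa$ with $a\in\mathcal C$, define the normalized response
$$\mathcal Y(a,r,\eta)=J^\top\Pi\,\sigma(\psi(\xi))/(\eta r).$$

**Lemma 2.** *The map $\mathcal Y$ extends smoothly to a neighborhood of $r=\eta=0$, with $\mathcal Y(a,0,\eta)=(\partial+\eta)^{-1}a$ and*
$$\mathcal Y(a,r,0)=\partial^{-1}\Pi F(a),\qquad F(a)=a+rQ(a)+r^2R(a)+O(r^3).\tag{5}$$
*Here $Q(a)=\frac12J^*T(a,a)$ and $R(a)=J^*[\frac16U(a,a,a)+C_ma-T(m,a)]$, where $m=\frac12\operatorname{av}T(a,a)$.*

*Proof.* Composition with a smooth map is smooth on spaces of continuous functions, and $(\partial+\eta)^{-1}$ is analytic in $\eta$ near $0$ on functions with zero average. The numerator of $\mathcal Y$ is therefore smooth. It vanishes when $r=0$ and when $\eta=0$, so the quotient is smooth. Linearizing (4) in $r$ gives the value at $r=0$. At $\eta=0$ we get
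$$\mathcal Y=r^{-1}J^\top D(\sigma\circ\psi)(\operatorname{av}g)\,\partial^{-1}\Pi g.$$
Now use $\operatorname{av}g=r^2m+O(r^3)$, the Taylor expansion of $G$, and (3). ∎

### 5.2 Closing the Loop

For a symmetric $2\times2$ matrix $B$, consider the *loop equations*
$$a^1=B\mathcal Y_2,\qquad a^2=-B\mathcal Y_1.\tag{6}$$
In the setting of Theorem 2, a solution with $r\eta\ne0$ and $a^1\neq0$ gives a periodic orbit. To see this, take
$$X_1=\eta^{-1}J_1BJ_2^\top+c_1\mathbf 1^\top-\mathbf 1c_2^\top .$$
Modulo $\mathbf 1$, the oscillating part of $X_i\pi^{-i}$ is $rJ_ia^i$ by (6), and the vector $c_i$ can be chosen to give the prescribed average. With an output bias, multiples of $\mathbf 1$ in the payoff do not affect the policy. This argument applies to arbitrary matrices $J_i$.

Call $z\in\mathbb C^2$ *admissible* if its real and imaginary parts are linearly independent, and put $a_z=z\mathrm e^{\mathrm is}+\text{c.c.}$

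**Lemma 3.** *Let $z$ be admissible. Let $\mathcal Y_1,\mathcal Y_2$ be smooth $\mathcal C$-valued functions of $(a^1,a^2,B,\eta,r)$ near $(a_z,a_z',I,0,0)$, with $\mathcal Y_i=(\partial+\eta)^{-1}a^i+O(\eta^2)$ at $r=0$. Then (6) has a smooth branch of solutions $(a^1,a^2,B,\eta)(r)$ through this point, on which the first harmonic of $a^1$ is $a_z$.*

*If the derivatives $\partial_r\mathcal Y_i$ at this point contain only second harmonics, then so do the derivatives $\partial_ra^i$ at $r=0$, and $B=I+O(r^2)$.*

*Proof.* Write $a^1=a_z+\tilde a$, where $\tilde a$ has no first harmonic. Linearize (6) and eliminate the variation of $a^2$. This leaves the map
$$(\tilde a,\delta B,\delta\eta)\mapsto(1+\partial^{-2})\tilde a-2\big[(\delta B+\mathrm i\,\delta\eta)z\,\mathrm e^{\mathrm is}+\text{c.c.}\big].$$
On functions without first harmonic, $1+\partial^{-2}$ is an injective compact perturbation of the identity, hence invertible. Suppose that $(\delta B+\mathrm i\,\delta\eta)z=0$. Multiplying by $\bar z^\top$ and taking imaginary parts gives $\delta\eta=0$, and admissibility then gives $\delta B=0$. So the four real unknowns $(\delta B,\delta\eta)$ map bijectively onto $\mathbb C^2$, and the implicit function theorem applies. The last claim follows by differentiating (6) in $r$. ∎

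The last hypothesis will always hold, because $\partial_r\mathcal Y_i$ will be quadratic in a first harmonic, with its average removed.

The use of Lemma 3 is as follows. If no game has a periodic orbit, then $\eta(r)\equiv0$, and this constrains $T$ and $U$. To express the constraints, define
$$\Lambda(b)=\langle\bar z,T(\bar z,b)\rangle-\langle b,T(\bar z,\bar z)\rangle,\qquad \Gamma(z)=\tfrac23\operatorname{Im}\Lambda(Q(z))+\operatorname{av}\big(R(a_z)\cdot a_z'\big).$$
If $a=a_z+r(b\,\mathrm e^{2\mathrm is}+\text{c.c.})+O(r^2)$ in $C^1$, then an integration by parts gives
$$\operatorname{av}\big(Q(a)\cdot a'\big)=2r\operatorname{Im}\Lambda(b)+O(r^2).\tag{7}$$

### 5.3 Playing Against a Linear Opponent

**Lemma 4.** *Fix $u$. Let $\mathcal H$ be a set of homogeneous quadratic maps of $\mathbb R^2$ that is closed under negation and whose span contains $x\mapsto(x_1^2,0)$. Suppose that for every frame at $u$, every admissible $z$, and every $H\in\mathcal H$, there is a branch as in Lemma 3 along which:*

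- *$\eta\equiv0$ and $\mathcal Y_1$ has the expansion (5);*
- *$\mathcal Y_2=\Pi h_r(\partial^{-1}a^2)$, where each $h_r$ is a gradient field and $h_r(x)=x+rH(x)+O(r^2)$.*

*Then player 1's tensor satisfies $T(x,y)=0$ modulo $\mathbf 1$ for all mean-zero $x,y$.*

*Proof.* Put $x=\partial^{-1}a^2$. The loop equations become $a^1=B\Pi h_r(x)$ and $x''=-B\Pi F(a^1)$. Hence $a^1=x+r\Pi H(a_z)+O(r^2)$, and the second-harmonic coefficient of $x$ at order $r$ is $b=(H(z)+Q(z))/3$.

Since $\operatorname{av}(x''\cdot x')=0$, we have $\operatorname{av}(F(a^1)\cdot Bx')=0$. The linear part of $F$ contributes
$$\operatorname{av}\big(h_r(x)\cdot B^2x'\big)=\operatorname{av}\big((h_r(x)-x)\cdot(B^2-I)x'\big)=O(r^3),$$
because gradient fields have zero circulation. By (7), the coefficient of $r^2$ gives
$$\Gamma(z)+\tfrac23\operatorname{Im}\big[4\langle\bar z,T(\bar z,H(z))\rangle-\langle H(z),T(\bar z,\bar z)\rangle\big]=0.$$
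The second term is linear in $H$, and the first does not involve $H$. So the second term vanishes on $\mathcal H$ and on its span.

Take $H=(x_1^2,0)$ and $\bar z=(1,\zeta)$ with $\zeta$ nonreal. Writing $J'=(f,e)$, we obtain
$$(2\lambda_J+4\mu_J)\operatorname{Im}\zeta+(4\lambda_{J'}-\mu_{J'})\operatorname{Im}\zeta^2=0 .$$
Thus $\lambda_J=-2\mu_J$ and $\mu_J=4\lambda_J$ for every frame. Both vanish, and Lemma 1 applies. ∎

## 6 Conclusion

Among smooth invertible approximators, linearity is necessary as well as sufficient for the slow update of two-timescale $Q$-learning to converge in all zero-sum games at all temperatures. Three questions remain open: which approximators without an output bias converge at one fixed temperature, what happens for overparametrized models, and when the periodic orbits can be made attracting.

## References

[1] Z. Chen, K. Zhang, E. Mazumdar, A. Ozdaglar, A. Wierman. Two-timescale Q-learning with function approximation in zero-sum stochastic games. arXiv, December 2023.

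[2] Z. Chen, K. Zhang, E. Mazumdar, A. Ozdaglar, A. Wierman. Decentralized best-response-based learning in two-player zero-sum stochastic games: A finite-sample analysis. arXiv:2409.01447.

[3] D. Leslie, E. Collins. Convergent multiple-timescales reinforcement learning algorithms in normal form games. *Ann. Appl. Probab.*, 2003.

[4] D. Leslie, E. Collins. Individual Q-learning in normal form games. *SIAM J. Control Optim.*, 2005.

[5] J. Hofbauer, E. Hopkins. Learning in perturbed asymmetric games. *Games Econ. Behav.*, 2005.

[6] S. Leonardos, G. Piliouras, K. Spendlove. Exploration-exploitation in multi-agent competition: Convergence with bounded rationality. *NeurIPS*, 2021.

[7] F. Z. Faizal, A. Ozdaglar, M. Wainwright. Finite-sample guarantees for learning dynamics in zero-sum polymatrix games. arXiv:2407.20128.

[8] Y. Zhang. Fast last-iterate convergence in zero-sum Markov games with bandit feedback. arXiv:2610.05968.

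[9] Y. Arslantas, E. Yuceel, Y. Yalin, M. Sayin. Convergence of heterogeneous learning dynamics in zero-sum stochastic games. arXiv:2311.00778.

[10] M. Fox, J. Shamma. Population games, stable games, and passivity. *Games*, 2013.

[11] B. Gao, L. Pavel. On passivity, reinforcement learning, and higher order learning in multiagent finite games. *IEEE Trans. Automat. Control*, 2021.

[12] H. Abdelraouf, G. Piliouras, J. Shamma. Passivity, no-regret, and convergent learning in contractive games. arXiv:2503.22850.

[13] J. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 1997.

[14] S.-N. Chow, J. Hale. *Methods of Bifurcation Theory*. Springer, 1982.

[15] S. Amari, H. Nagaoka. *Methods of Information Geometry*. AMS, 2000.

# Appendices

## A Proof of Theorem 1

Statement 1 clearly implies statement 2.

**Statement 3 implies statement 1.** For linear approximators, $x^i=\psi^i(\theta^i)$ satisfies $\dot x^i=X_i\pi^{-i}-x^i$ modulo $\mathbf 1$. As in [6], let $V=\sum_i\tau_i\mathrm{KL}(\pi_*^i\|\pi^i)$. The bilinear terms cancel in $\dot V$, leaving
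$$\dot V=-\sum_i\tau_i(\pi^i-\pi^i_*)^\top(\log\pi^i-\log\pi_*^i)\le-V.$$
So the policies converge, and by (2) so do the parameters.

**Statement 2 implies statement 3.** By symmetry, it suffices to treat $\psi^1$. The idea is that an opponent with a very low temperature behaves like a linear one.

Fix $\tau_1$ and normalize it to $1$. Fix a frame $J_1$ at $u\in\mathbb R^{n_1}$ and a frame $J_2$ at $y\in\mathbb R^{n_2}$. Set $\tau_2=\eta^2$ and drive the players with
$$v^1=u+r(J_1a^1+\ell^1\mathbf 1),\qquad v^2=c\mathbf 1+\eta^2y+\eta r(J_2a^2+\ell^2\mathbf 1).$$
Here $c\in\mathbb R$, and the $\ell^i$ are continuous periodic scalar functions with zero average. They are needed because we do not assume output biases.

Let $\pi^i(s)$ be the policies along the responses (4). Expanding (4) in $\eta$ gives
$$\psi^2(\xi^2)=c\mathbf 1+\eta^2\big[y+r^2m_2+r\partial^{-1}(J_2a^2+\ell^2\mathbf 1)\big]+O(\eta^3),\tag{8}$$
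where $m_2$ does not depend on $s$. Thus $\pi^2$ extends smoothly to $\eta=0$. As in Lemma 2, the quotients $\Pi\pi^1/(\eta r)$ and $\Pi\pi^2/r$ are smooth. At $r=0$ they do not depend on $(\ell^1,\ell^2,c)$, since the derivative of the softmax annihilates $\mathbf 1$. The responses
$$\mathcal Y_1=J_1^\top\Pi\pi^1/(\eta r),\qquad\mathcal Y_2=J_2^\top\Pi\pi^2/r$$
equal $(\partial+\eta)^{-1}a^i$ at $r=0$.

Take $X_1=J_1BJ_2^\top+c_1\mathbf 1^\top-\mathbf 1c_2^\top$, where
$$c_2=\eta^2y+J_2BJ_1^\top\operatorname{av}\pi^1,\qquad c_1=u-J_1BJ_2^\top\operatorname{av}\pi^2+(c_2^\top\operatorname{av}\pi^2)\mathbf 1.$$
Comparing averages and oscillating parts shows that $X_i\pi^{-i}=v^i$ for both players, provided that (6) holds and
$$\ell^1=-c_2^\top\Pi\pi^2/r,\qquad\ell^2=-c_1^\top\Pi\pi^1/(\eta r),\qquad c=-c_1^\top\operatorname{av}\pi^1 .$$
At $r=0$, these right-hand sides do not depend on $(\ell^1,\ell^2,c)$. The implicit function theorem therefore eliminates these three unknowns, and Lemma 3 then gives a branch for each admissible $z$. Statement 2 forces $\eta\equiv0$ on this branch.

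We now check the hypotheses of Lemma 4. At $\eta=0$, we have $\operatorname{av}\pi^1=\sigma(u)+O(r^2)$. Since $J_1^\top\sigma(u)=0$, it follows that $\ell^1=O(r^2)$. This changes $\mathcal Y_1$ by $O(r^3)$, so (5) holds. By (8), $\mathcal Y_2=\Pi h_r(\partial^{-1}a^2)$ with
$$h_r(x)=r^{-1}J_2^\top\big[\sigma(y+r^2m_2+rJ_2x)-\sigma(y+r^2m_2)\big].$$
This is a gradient field, and $H$ is the gradient of $\frac16C(J_2x,J_2x,J_2x)$, with $C$ evaluated at $y$. Replacing $J_2$ by $-J_2$ negates $H$.

It remains to check the span condition. Let $\sigma(y)$ give probability $\delta$ to action 1 and equal probabilities to the others. Let $e$ be the standardized indicator of action 1, and let $f$ be proportional to $\mathbf e_2-\mathbf e_3$. As $\delta\to0$, $C(e,e,e)\to\infty$ while the other three coefficients stay bounded. The span of the maps $H$ is closed, so it contains $(x_1^2,0)$.

Lemma 4 now applies. In the original units, it says that the quadratic map $T(x,x)$ at $u$ vanishes modulo $\mathbf 1$ on the hyperplane $\sigma_{\tau_1}(u)^\top x=0$. If $u$ is nonconstant, varying $\tau_1$ gives infinitely many such hyperplanes, so $T=0$ modulo $\mathbf 1$. Continuity covers constant $u$. Hence $\psi^1$ is linear. ∎

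## B Proof of Theorem 2

The linear case of sufficiency was proved above. If both approximators are direct, then $\dot\pi^i=\hat\pi^i-\pi^i$ with $\hat\pi^i=\sigma_\tau(X_i\pi^{-i})$. The Lyapunov function $V=\sum_i\mathrm{KL}(\pi^i\|\hat\pi^i)$ of [5] satisfies
$$\dot V=-\sum_i(\pi^i-\hat\pi^i)^\top(\log\pi^i-\log\hat\pi^i)\le-V,$$
which gives convergence.

For necessity, take $\tau=1$ and assume that no game has a periodic orbit. Because of the output biases, $T$ and $U$ are tensor fields on $E=\mathbb R^n/\mathbb R\mathbf 1$. On $E$, the covariance is an inner product at each $u$.

### B.1 One Player Is Linear

Suppose that player 2 is linear. We make two of its actions rare. For signs $\varsigma_1,\varsigma_2\in\{\pm1\}$, take the base payoff and matrix
$$\big(\log\eta^2,\log\eta^2,-\log(n_2-2),\dots,-\log(n_2-2)\big),\qquad J_2=(\varsigma_1\mathbf e_1,\varsigma_2\mathbf e_2)/\eta.$$
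With $x=(\partial+\eta)^{-1}a^2$, the response is
$$(\mathcal Y_2)_j=\frac{\varsigma_j}{r}\,\Pi\,\frac{\exp(r\varsigma_jx_j)}{1+\eta^2\sum_{l=1,2}\exp(r\varsigma_lx_l)}.$$
This is smooth near $r=\eta=0$ and equals $x_j+O(\eta^2)$ at $r=0$. Lemma 3 applies, and $\eta\equiv0$ on the branch by Section 5.2. Lemma 4, with $H(x)=\frac12(\varsigma_1x_1^2,\varsigma_2x_2^2)$, shows that player 1 is linear.

From now on, assume that neither player is linear. We show that both are direct.

### B.2 Two Resonances

**Lemma 5.** *There is a nonzero pair $\lambda,\mu\ge0$ such that $(\lambda_J,\mu_J)$ is a real multiple of $(\lambda,\mu)$ for every frame of either player.*

*Proof.* Fix a frame for each player, with coefficients $(\lambda_i,\mu_i)$. Eliminating $a^2$ from (6) gives $\Psi:=a^1-B\mathcal Y_2(-B\mathcal Y_1(a^1))=0$. Substitute
$$B=\operatorname{diag}(1+r\delta_1,\,2+r\delta_2),\qquad\eta=r\gamma,\qquad a^1=\big[(z_1\mathrm e^{\mathrm is},z_2\mathrm e^{2\mathrm is})+\text{c.c.}\big]+r\tilde a,$$
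where $\tilde a$ contains neither of the two displayed modes. Then $\Psi$ vanishes at $r=0$, so $\Psi/r$ is smooth.

At $r=0$, $\tilde a$ enters $\Psi/r$ through $1+\operatorname{diag}(1,4)\partial^{-2}$, which is invertible away from those two modes. By Lemma 2, the equations for the two modes are
$$2(\delta_1+\mathrm i\gamma)z_1=-(\lambda_1-\mathrm i\lambda_2)\bar z_1z_2,\qquad 2(\delta_2+\mathrm i\gamma)z_2=-(\mu_1+\mathrm i\mu_2)z_1^2.$$
Take $z_1=1$ and $z_2=\rho\,\mathrm e^{\mathrm i\phi}$, and divide the equations by $z_1$ and $z_2$. The real parts determine $\delta_1,\delta_2$. The imaginary parts read $2\gamma=-\rho L=M/\rho$, where
$$L=\lambda_1\sin\phi-\lambda_2\cos\phi,\qquad M=\mu_1\sin\phi-\mu_2\cos\phi.$$

If $LM<0$, there is a solution with $\rho^2=-M/L$ and $\gamma\ne0$. It is nondegenerate, since $\partial_\rho(\rho L+M/\rho)=2L$ there. It therefore persists for small $r\neq0$ and gives a periodic orbit.

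So $LM\ge0$ for every $\phi$, which implies $\lambda_1\mu_2=\lambda_2\mu_1$ and $\lambda_i\mu_i\ge0$. By Lemma 1, each player has a frame with $(\lambda_J,\mu_J)\ne0$. The claim follows. ∎

**Lemma 6.** *For every frame of either player, with $\omega(x)=\langle f,T(x,e)\rangle-\langle e,T(x,f)\rangle$,*
$$
\begin{aligned}
\langle f,U(e,e,e)\rangle-\langle e,U(e,e,f)\rangle={}&2\omega(T(e,e))+\tfrac13\omega(f)\mu_J\\
&-\tfrac13\omega(e)\big[\langle e,T(e,e)\rangle+2\langle f,T(e,f)\rangle\big].
\end{aligned}\tag{9}
$$

*Proof.* On the branch of Lemma 3 we have $\eta\equiv0$. Thus $(a^1)'=B\Pi F_2(a^2)$ and $(a^2)'=-B\Pi F_1(a^1)$, which gives
$$\sum_i\operatorname{av}\big(F_i(a^i)\cdot(a^i)'\big)=0.$$
The leading terms of $a^1,a^2$ are $a_z,a_{\mathrm iz}$. Their second-harmonic coefficients at order $r$ are $(Q_1+2\mathrm iQ_2)/3$ and $(2\mathrm iQ_1-Q_2)/3$, where $Q_i=Q_i(z)$. Replacing $z$ by $\mathrm iz$ negates $\Lambda$. So by (7), the coefficient of $r^2$ gives
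$$\Gamma_1(z)+\Gamma_2(z)+\tfrac43\operatorname{Re}\big[\Lambda_1(Q_2)-\Lambda_2(Q_1)\big]=0.$$
Conjugating $z$ negates each $\Gamma_i$ and fixes the last term, so $\Gamma_1+\Gamma_2=0$. For $z=(1,\mathrm i\delta)$, replacing one player's $f$ by $-f$ negates only that player's $\Gamma$. Hence each $\Gamma_i(1,\mathrm i\delta)$ vanishes.

We expand this in $\delta$. The curve $a_z$ is the ellipse $(2\cos s,-2\delta\sin s)$, and $m=T(e,e)+O(\delta^2)$. Let $\Upsilon$ be the left side of (9). Green's theorem gives
$$\operatorname{av}(R(a_z)\cdot a_z')=\delta\big[2\omega(T(e,e))-\Upsilon\big]+O(\delta^2).$$
Also, $\Lambda(b)=-\omega(\bar z)(\mathrm i\delta b_1+b_2)$ and $Q(z)=J^*[\frac12T(e,e)+\mathrm i\delta T(e,f)]+O(\delta^2)$. Setting the coefficient of $\delta$ in $\Gamma$ to zero gives (9). ∎

### B.3 Solving the Constraints

Fix one player. Below, $\partial_w$ is the derivative with respect to $u$ in the direction $w$, with vector arguments held constant. Differentiating $D^2G=DG\,T$ gives
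$$U(x,y,w)=(\partial_wT)(x,y)+T(w,T(x,y)).\tag{10}$$

**The case $\lambda\ne\mu$ is impossible.** By Lemma 5, the expression $\mu\langle x,T(x,y)\rangle-\lambda\langle y,T(x,x)\rangle$ vanishes for $y\perp x$. So it equals $\ell(x)\langle x,y\rangle$ for a linear form $\ell$. Set $y=x$ and differentiate in $x$ at $e$ in the direction $f$. This gives $(\mu-\lambda)(\mu_J+2\lambda_J)=\ell(f)$.

Therefore $(\lambda_J,\mu_J)=k_f(\lambda,\mu)$ for a smooth vector field $k$, where $k_x=\langle k,x\rangle$. Lemma 1, applied to the difference of the two sides, yields
$$T(x,y)=\lambda(k_xy+k_yx)+\mu\langle x,y\rangle k.\tag{11}$$
We show that $k\equiv0$, which contradicts nonlinearity. Put
$$N(w,x)=\partial_w(k_x)=\langle\partial_wk,x\rangle+C(w,x,k).$$

Suppose first that $\mu=0$. Computing $\langle f,U(e,e,f)\rangle$ from (10) with $w=e$ and with $w=f$ gives $\lambda N(e,e)+\lambda^2k_e^2=2\lambda^2k_e^2$. Hence $\partial_xk_x=\lambda k_x^2$ along every line $u+\mathbb Rx$. The only solution of this equation on the whole line is zero.

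Now suppose that $\mu>0$, and take a frame with $k_ek_f=0$. Substitute (10) and (11) into (9). The terms quadratic in $T$ are quadratic in $k$ and odd in each of $e,f$. They are therefore multiples of $k_ek_f$ and vanish. Computing $\langle e,U(e,e,f)\rangle$ in both ways, we find
$$
\begin{aligned}
\mu\big[N(e,f)-C(e,f,k)+k_fC(e,e,e)\big]&=\lambda N(e,f)+\mu k_eC(e,e,f)\\
&=(2\lambda+\mu)N(f,e)-\mu C(e,f,k)+\mu k_eC(e,e,f).
\end{aligned}\tag{12}
$$
At a point where $k\ne0$, let $g=k/|k|$ and let $h\perp g$ be a unit vector. Put $N_1=N(g,h)$, $N_2=N(h,g)$, $Y=|k|C(g,g,h)$, and $Z=|k|C(h,h,h)$. For the frames $(g,h)$ and $(h,g)$, (12) becomes
$$
\begin{aligned}
\mu(N_1-Y)&=\lambda N_1+\mu Y=(2\lambda+\mu)N_2,\\
\mu(N_2-Y+Z)&=\lambda N_2=(2\lambda+\mu)N_1-\mu Y.
\end{aligned}
$$
Since $3\lambda+\mu>0$, the two right-hand equalities give $N_1=N_2$ and $\mu Y=(\lambda+\mu)N_1$. The first equality then gives $(3\lambda+\mu)N_1=0$. Hence $Y=Z=0$ for every such $h$.

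Use mean-zero representatives. The identity $Y=0$ says that the coordinatewise square $g^2$ lies in the span of $\mathbf 1$ and $g$. So $g$ takes at most two values, and two actions $a\ne b$ have $g_a=g_b$. The vector $\mathbf e_a/p_a-\mathbf e_b/p_b$ is orthogonal to $g$ and has third moment $p_a^{-2}-p_b^{-2}$. Thus $Z=0$ forces $p_a=p_b$. It follows that $k=0$ wherever $p$ has distinct entries, and hence everywhere by continuity.

**The case $\lambda=\mu$ forces directness.** Now $\langle y,T(x,x)\rangle=\langle x,T(x,y)\rangle$ for all $x,y$. So $T(x,x)$ is the gradient of $\frac13\langle x,T(x,x)\rangle$, and each operator $T_x=T(x,\cdot)$ is self-adjoint. In particular, $\omega=0$. By (9) and the same gradient argument, $\langle x,U(v,y,w)\rangle$ is symmetric in all four arguments.

Put $S_x=C_x-T_x$, which is also self-adjoint. By (10),
$$\partial_v\langle x,T_yw\rangle=\langle x,S_vT_yw\rangle+\langle x,U(v,y,w)\rangle.$$
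The left side and the last term are symmetric in $x,w$. Hence $S_vT_y$ is self-adjoint, which means that every $S_v$ commutes with every $T_y$.

For mean-zero vectors, $C_xw=xw-\langle x,w\rangle\mathbf 1$, where the product is coordinatewise. Consequently,
$$[T_x,T_y]w+[S_x,S_y]w=[C_x,C_y]w=\langle x,w\rangle y-\langle y,w\rangle x.\tag{13}$$
The operators in (13) span all skew-adjoint operators on $E$.

Let $\mathcal A$ be the unital algebra generated by the $T_x$. By (13), it is stable under commutators with skew-adjoint operators, and hence under conjugation by $SO(E)$. Since $\dim E\ge2$, this group acts irreducibly on the real traceless self-adjoint operators. If some $T_x$ is not scalar, then $\mathcal A$ therefore contains all self-adjoint operators, and every $S_v$ must be scalar.

So either all $T_x$ or all $S_x$ are scalar. A scalar family with $T_xy=T_yx$ is zero, and likewise for $S$. Thus at each $u$, either $T=0$ or $S=0$. These are closed conditions, and by (13) they cannot hold together. By connectedness, one of them holds everywhere. The player is not linear, so it is direct. ∎

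## C Proof of Theorem 3

The notation of this appendix is local to it.

### C.1 The Game

Let $m$ be large, $n=2m$, and $\nu=m^{-3/2}$. Define $\phi$ on $\mathbb Z_n$ by
$$\phi(j)=\mathbb 1\{j>0\}-\nu j,\qquad-m<j\le m.$$
The matrix $X=X_1$ has rows indexed by $\mathbb Z_n$. It has one column for each $b\in\mathbb Z_n$, with $X(a,b)=\phi(a-b)$. It also has $n$ identical *safe* columns, equal to $\epsilon$ in row $0$ and $\epsilon/2$ elsewhere. The safe columns show that the value is at most $\epsilon$ and that the payoff bound in Theorem 3 implies the bound on the Nash gap.

Player 2 will chase player 1 around the circle. Because two averaging steps act in series, player 1 advances every $\Theta(\sqrt\nu)$ units of time, and nearly all of player 2's mass stays just behind it.

**Lemma 7.** *For large $m$ and $\delta=\nu^4$, there is $t_*$ with the following property. Let $p(t)$ be a measurable path of distributions on the columns, and let*
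$$\dot y=\kappa(p-y),\qquad\dot\zeta=y-\zeta,\qquad y(0)\text{ uniform},\quad\zeta(0)=0.\tag{14}$$
*Suppose that for $t\in[\delta,t_{\rm end}]$:*

- *$\pi(t)$ gives mass at least $1-\delta$ to the rows within $\delta$ of maximizing $X\zeta(t)$;*
- *$p(t)$ gives mass at least $1-\delta$ to the columns within $\delta$ of minimizing $X^\top\pi(t)$.*

*Then $\pi(t)^\top Xy(t)\ge1-\epsilon/2$ for $t\in[t_*,t_{\rm end}]$.*

*Proof.* Constants depend only on $\epsilon,\kappa$, and asymptotics refer to $m\to\infty$. Put
$$g(t)=\int_0^t\mathrm e^{-(t-s)-\kappa s}ds,\qquad M(t)=\kappa\int_0^tg(s)\,ds.$$
Then $\zeta=g\,y(0)+\kappa g*p$. The function $g$ is at most $\min(t,1)$ and decays exponentially. Also, $M(t)\sim\kappa t^2/2$ near $0$, and $M\uparrow1$. Modulo $\mathbf 1$, we have $Xy(0)=(\epsilon/4)\mathbf e_0$.

*Step 1: an ideal path.* We define times $s_0<s_1<\cdots$ and distributions $\hat p(t)$ on the nonnegative integers.

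- On $[0,s_0)$, let $\hat p=\mathbf e_0$.
- On $[s_j,s_j+\nu)$, give mass $p_{j\bmod n}(t)$ to $j$ and the rest to $j+1$.
- On $[s_j+\nu,s_{j+1})$, let $\hat p=\mathbf e_{j+1}$.

Let $\hat y,\hat\zeta$ solve the equations in (14) with input $\hat p$ and zero initial values. Define $s_j$ as the first time that
$$D_j=\hat\zeta_j-\nu M-(\epsilon/4)g\,\mathbb 1\{j=0\}$$
reaches $-\nu^2$ from below. The function $d_j=\dot D_j+D_j$ satisfies $\dot d_j=\kappa(\hat p_j-\nu-d_j)$.

Before $s_0$, $D_0=(1-\nu)M-\epsilon g/4$. At $\nu=0$, the corresponding $d_0$ increases strictly from $-\epsilon/4$ to $1$. So $M-\epsilon g/4$ has simple zeros at $0$ and at one time $t_1>0$, and is negative between them. It follows that $s_0\to t_1$, that $d_0(s_0)\ge c$, and that $D_0\le-\min(ct,\nu^2)$ on $[0,s_0]$.

For $j\ge1$ and $s_{j-1}\le t\le s_j$, we have
$$M\big((t-s_{j-1}-\nu)_+\big)\le\hat\zeta_j(t)\le M(t-s_{j-1}).$$
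The threshold $\nu M(t)-\nu^2$ is $\Theta(\nu)$. Hence $s_j-s_{j-1}=\Theta(\sqrt\nu)$, $d_j(s_j)\ge c\sqrt\nu$, and $\hat y_j=O(\sqrt\nu)$ at all times.

Fix $T$ with $M(T)=1/2$. For every $j\ge0$, the equation for $d_j$ gives $d_j\ge c'\sqrt\nu$ on $[s_j,s_j+T]$. Integrating, we get
$$D_j\ge\nu^2\quad\text{on }[s_j+\nu,\,s_j+T].\tag{15}$$

*Step 2: the best rows on the ideal path.* Define the ideal scores
$$\hat x_a=(\epsilon/4)g\,\mathbb 1\{a\equiv0\}+\sum_j\hat\zeta_j\phi(a-j).$$
For $t\in[s_{F-1},s_F)$, put $I(t)=\{F-1,F\}$ if $t<s_{F-1}+\nu$, and $I(t)=\{F\}$ otherwise. For $t<s_0$, put $F=0$ and $I(t)=\{0\}$. We claim that every row outside $I(t)$ falls short of $\max\hat x$ by at least $\frac12\min(ct,\nu^2)$. For $t<s_0$, this follows from the bound on $D_0$.

For $t\ge s_0$, let $W=\{\max(0,F-m+2),\dots,F\}$. If $0\notin W$, the sites below $W$ were last targeted at least $cm^{1/4}$ time units ago. Their total mass and $g(t)$ are then $o(\nu^3)$. Up to errors of that size,
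$$\hat x_{a+1}-\hat x_a=D_a\quad\text{for }a\in W,$$
and no row outside $W$ scores more than row $F+1$. Since $D_F\le-\nu^2$, the claim holds outside $W$.

Let $a\in W$ lie below $I(t)$, so that $t\ge s_a+\nu$. If $t\le s_a+T$, then (15) proves the claim. Otherwise, $\hat p$ has been supported on $[a,F]$ for the last $T$ time units, and
$$\hat x_{F+1}-\hat x_a\ge M(T)-\nu m-\epsilon/4-o(1)\ge1/4.$$

*Step 3: the true path follows the ideal one.* Reduce $\hat p$ modulo $n$ and put
$$\mathcal E=\|\kappa g*(p-\hat p)\|_1,\qquad\mathcal E_0(t)=2\delta+2\kappa\nu^3\min(t,1).$$
Modulo $\mathbf 1$, $X\zeta$ is within $\mathcal E$ of $\hat x$. If $\|p-\hat p\|_1\le2\delta$ on $[\nu^3,t)$, then $\mathcal E(t)\le\mathcal E_0(t)$.

Conversely, suppose that $t\ge\nu^3$ and $\mathcal E(t)\le2\mathcal E_0(t)$. Then $\delta+2\mathcal E(t)$ is smaller than the margin in Step 2, so $\pi(t)$ gives mass at least $1-\delta$ to $I(t)$. Against each row in $I(t)$, every column outside $I(t)$ pays at least $\nu$ more than column $F$. So $p(t)$ also gives mass at least $1-\delta$ to $I(t)$, and $\|p(t)-\hat p(t)\|_1\le2\delta$.

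By continuity, $\mathcal E$ can never reach $2\mathcal E_0$. These conclusions therefore hold throughout $[\nu^3,t_{\rm end}]$.

For $t\ge t_1+1$, it follows that $y(t)$ has mass at least $1-\mathrm e^{-\kappa t}-o(1)$ on $W\setminus\{F-1,F\}$. Each of these columns pays at least $1-\nu m$ against both rows $F-1$ and $F$. It suffices to take $t_*\ge t_1+1$ with $\mathrm e^{-\kappa t_*}\le\epsilon/4$. ∎

### C.2 The Stochastic Iterates

Fix $m$ and $\delta$ as in Lemma 7. Choose $\tau_0$ with $2n\exp(-\delta/(2\tau_0))\le\delta$, and fix $\tau\le\tau_0$. Constants may now depend on $m$ and $\tau$.

Every action is always played with probability at least $\ell=\mathrm e^{-1/\tau}/(2n)$. For each player and action, the error $e_k=w_k^i(a)-(X_i\pi_k^{-i})(a)$ satisfies
$$e_{k+1}=(1-\alpha_k\pi^i_{k+1}(a))e_k+\alpha_k\chi_k+O(\beta_k),$$
where the $\chi_k$ are bounded martingale differences.

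Divide the iterations into consecutive blocks with $\sum\alpha_k\in[1/\ell,1/\ell+1]$, and fix $\delta'>0$. By the maximal Azuma–Hoeffding inequality, the partial sums of $\alpha_j\chi_j$ in a block starting at $k$ stay within $\delta'$, except with probability $2\exp(-c'/\alpha_k)$. A union bound over actions, players, and blocks starting by $K$ gives the probability in the theorem.

On this event, subtract the partial sums from the recursion and iterate. Within a block starting at $k$, this gives
$$|e_j|\le\exp\Big(-\ell\sum_{k\le l<j}\alpha_l\Big)|e_k|+2\delta'+O(c/\ell).$$
After $b$ complete blocks, we therefore have $|e_j|\le\mathrm e^{-b}+O(\delta'+c/\ell)$.

Put $t_k=\sum_{j<k}\beta_j$. Choose $b$ large, then $\delta'$ small, and then $c$ small. The first $b$ blocks take slow time $O(cb/\ell)$, so all errors are at most $\delta/8$ once $t_k\ge\delta/16$.

On $[t_k,t_{k+1})$, set $\pi(t)=\pi_k^1$ and $p(t)=\sigma_\tau(w_k^2)$. The two slow updates are Euler schemes for stable linear equations, so their discretization errors are uniformly $O(\sup_k\beta_k)$. For small $c$ and $t\ge\delta$, it follows that
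$$\|\pi_k^2-y(t)\|_1=O(c),\qquad\|\theta_k^1-X\zeta(t)\|_\infty\le\delta/4,\qquad\|w_k^2+X^\top\pi(t)\|_\infty\le\delta/4.$$
By the choice of $\tau_0$, both hypotheses of Lemma 7 hold. Hence
$$(\pi^1_k)^\top X\pi_k^2\ge1-\epsilon/2-O(c)\ge1-\epsilon$$
whenever $k\le K$ and $t_k\ge t_*$. ∎
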